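# Parsimony Hierarchies From Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criterion $\mathbf{Lim}_u\mathbf{Mex}$ asks a learner to converge to a correct program whose size is bounded by a non-decreasing function of the minimal size. The bound must be computable in the limit, with mind changes counted down from the ordinal notation $u$. Ambainis, Case, Jain and Suraj proved a General and a Strong Hierarchy Theorem for these criteria. We derive both from one short argument, which separates the bounds by growth rate and transfers the separation to learning by means of functions of finite support. It needs no normal form for notations, no natural sums and no Operator Recursion Theorem. It also shows that multiplying $u$ on the right by a notation for $\omega$ increases learning power for *every* nonzero $u$, and not only for the exponential notations of the Strong Hierarchy Theorem.

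**Keywords:** Inductive Inference, Nearly Minimal Programs, Ordinal Notations, Domination.

**AMS Subject Code Classification:** 68Q32.

## 1 Introduction

This paper gives a simpler proof of the two main theorems of Ambainis, Case, Jain and Suraj [ACJS04] on the learning of small programs.

Sections 1.1 and 1.2 describe the setting and the earlier proof, and Section 1.3 outlines the new one. Section 2 gives the definitions. The hierarchy theorems are proved in Section 3, and Section 4 contains one further application. The Appendix proves the small amount of arithmetic of notations that we use.

### 1.1 Learning Small Programs

In Gold's model [Gol67], a machine reads the values of a computable function $f$ and must eventually settle on a program for $f$. Freivalds [Fre75] added the demand that this program be at most $g(\mathrm{MinProg}(f))$. Here $\mathrm{MinProg}(f)$ is the least program for $f$, and $g$, the *parsimony factor*, is computable. Kinber [Kin74] showed that the functions of finite support cannot be learned in this way. Chen [Che82] showed that every class learnable with a constant number of mind changes can.

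### 1.2 Ordinal Notations and Degrees of Parsimony

Freivalds and Smith [FS93] used notations for constructive ordinals to count down a learner's mind changes. In [ACJS04], which develops [CJS95], such a countdown controls a limiting computation of the parsimony factor. This gives a criterion $\mathbf{Lim}_u\mathbf{Mex}$ for each $u$ in Kleene's $O$.

Let $w$ be a notation for $\omega$. The General Hierarchy Theorem [ACJS04, Theorem 31] says that learning power increases from $u$ to $\{(u+_o\underline2)^w\}_o$. The Strong Hierarchy Theorem [ACJS04, Theorem 38] says that, when $u$ has the form $\{w^v\}_o$, it stays constant from $u$ until $u\times_o w$ and increases there. We know of no later proof of these theorems.

The main obstacle in [ACJS04] is that parsimony factors must be non-decreasing. The proof there first obtains a bound $g$ without this property and then passes to $\max_{y\le x}g(y)$, so it must merge $x+1$ independent countdowns into one. For the Strong Hierarchy Theorem, this is done by proving an effective Cantor Normal Form Theorem for notations and developing a natural sum from it. A different merging construction gives the General Hierarchy Theorem. The lower bound uses a self-referential class and a construction, by the Operator Recursion Theorem, with six global variables.

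### 1.3 Informal Summary of Results

The separations follow from three lemmas.

- Lemma 6 builds a non-decreasing function $G$ that is dominated by no $\lim_u$-computable function. In the computation of $G(x)$, a step in the $j$-th countdown makes all later countdowns irrelevant forever. So there is nothing to merge: we record one index and one counter value, and this pair decreases lexicographically.
- Lemma 8 considers the class of all $f$ with at most $G(\mathrm{MinProg}(f))$ nonzero values. It learns this class with a parsimony factor of the same order as $G$.
- Lemma 9 shows that learning the class with a factor of order $u$ would give a $\lim_u$-computable bound on $G$. Its construction extends a single string in one of two ways.

The last two lemmas involve no ordinal arithmetic. The two hierarchy theorems come from two choices of a sequence of notations in the first. We also obtain $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{u\times_o w}\mathbf{Mex}$ for all $u\neq\underline0$ (Theorem 12).

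Several ingredients are borrowed. The collapse result (Theorem 5) and its proof are from [ACJS04]; that proof is already short, and we include it for completeness. Functions of finite support are Kinber's example. Lemma 8 adapts the idea behind Chen's result, that a hypothesis can be named by a small program and a count. Lemma 9 uses the usual strategy against parsimonious learners, found also in [ACJS04, Lemma 30]: either force a large conjecture or refute a small one. Lemma 6 lists countdowns by partial computable functions, as in [Ers68, EHK81], and uses the standard technique of movable markers [Soa87]. Our contribution is the reduction to growth rates, and the observation that markers make it unnecessary to merge countdowns.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\mathcal R$ is the set of total computable functions, and $\subset$ is proper inclusion. Angle brackets denote a computable coding of tuples. A function $g$ *dominates* $f$ if $g(x)\ge f(x)$ for all $x$. We write $h(x,\infty)$ for $\lim_t h(x,t)$.

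Fix an acceptable programming system $\varphi$ with a step counting measure, and let $\mathrm{MinProg}(f)=\min\{p\mid\varphi_p=f\}$. Let $\varphi_{p,t}$ be the restriction of $\varphi_p$ to those inputs less than $t$ on which $p$ halts within $t$ steps *with output less than $t$*.

We identify a string of numbers with the corresponding function on an initial segment of $N$, and write $f[n]$ for the string $f(0)\cdots f(n-1)$. Juxtaposition is concatenation, so $\sigma0^t$ is $\sigma$ followed by $t$ zeros. The number of nonzero entries of a string or function $f$ is $\|f\|$.

### 2.2 Kleene's $O$

The set $O$ and its transitive relation $<_o$ are generated by three rules. The number $\underline0=1$ is a notation for $0$. If $a\in O$, then $a^+=2^a$ is a notation for the next ordinal, and $a<_o a^+$. If $\varphi_p(0)<_o\varphi_p(1)<_o\cdots$, then $a=3\cdot5^p$ is a *limit* notation for the supremum, and it lies above each of its terms $a_{(n)}=\varphi_p(n)$.

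We write $|a|_o$ for the ordinal denoted by $a$, and $\underline n$ for the unique notation for $n\in N$. The following facts are classical.

**Fact 1 ([Kle55, Rog67, Sac90])** *Let $a,b\in O$.*

*(a) The relation $<_o$ is well founded, with least element $\underline0$. The set $\{z\mid z<_o b\}$ is well ordered by $<_o$, in type $|b|_o$.*

*(b) $a<_o b^+\Leftrightarrow a\le_o b$, and $a<_o b\Leftrightarrow a^+\le_o b$. If $b$ is a limit, then $a<_o b\Leftrightarrow(\exists n)[a<_o b_{(n)}]$.*

*(c) The set $\{z\mid z<_o b\}$ and the restriction of $<_o$ to it are computably enumerable.*

Thus notations below a fixed $b$ can be compared effectively. The notations below a notation for $\omega$ are exactly the $\underline n$.

### 2.3 Countdowns and Learning Criteria

**Definition 2 ([ACJS04])** *Let $u\in O$. A function $g:N\to N$ is* $\lim_u$-computable *if there are computable $h:N^2\to N$ and $\mathbf F:N^2\to O$ such that, for all $x$ and $t$,*

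*(a) $g(x)=h(x,\infty)$,*

*(b) $\mathbf F(x,t+1)\le_o\mathbf F(x,t)\le_o u$, and*

*(c) $h(x,t+1)\ne h(x,t)$ implies $\mathbf F(x,t+1)<_o\mathbf F(x,t)$.*

*A* parsimony factor of order $u$ *is a non-decreasing $\lim_u$-computable function.*

We call $h(x,t)$ the *guess* and $\mathbf F(x,t)$ the *counter*. Two closure properties are immediate for such $g$, $h$ and $\mathbf F$.

- **(C1)** If $Q$ and $d$ are computable, then $x\mapsto Q(x,g(d(x)))$ is $\lim_u$-computable, with counter $\mathbf F(d(x),t)$.
- **(C2)** The function $x\mapsto\max_t h(x,t)$ is $\lim_u$-computable, with counter $\mathbf F$, since the running maximum changes only when $h$ does.

A *learning machine* $\mathbf M$ is a total computable map from strings to $N\cup\{?\}$, where $?$ means that no conjecture has yet been made. We write $\mathbf M(f)=p$ if $\mathbf M(f[n])=p$ for all large $n$.

**Definition 3 ([Fre75, Che82, ACJS04])** *The class $g\text{-}\mathbf{Mex}(\mathbf M)$ consists of all $f\in\mathcal R$ such that $\mathbf M(f)$ exists, is a program for $f$, and is at most $g(\mathrm{MinProg}(f))$. A class $\mathcal S$ belongs to $\mathbf{Lim}_u\mathbf{Mex}$ if $\mathcal S\subseteq g\text{-}\mathbf{Mex}(\mathbf M)$ for some $\mathbf M$ and some parsimony factor $g$ of order $u$.*

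By definition, $u\le_o v$ implies $\mathbf{Lim}_u\mathbf{Mex}\subseteq\mathbf{Lim}_v\mathbf{Mex}$.

### 2.4 Arithmetic of Notations

We use the computable operations of [ACJS04, Section 2.5], and assume only their defining recursions. For $x,y\in O$ these give $\underline0+_o y=y$, $\ \underline1\times_o y=y$, and

$$
\begin{array}{lll}
x+_o\underline0=x, & x+_o y^+=(x+_o y)^+; & \\
x\times_o\underline0=\underline0, & x\times_o y^+=(x\times_o y)+_o x & \text{for } x>_o\underline0;\\
\{x^{\underline0}\}_o=\underline1, & \{x^{y^+}\}_o=\{x^y\}_o\times_o x & \text{for } x>_o\underline1.
\end{array}
$$

For fixed $x$, each row describes a map $T$ of the variable $y$. At a limit $y$, its value is $T(y)=3\cdot5^q$, where $\varphi_q(n)=T(y_{(n)})$ for all $n$. Note that $x\times_o\underline1=x$ and $\{x^{\underline1}\}_o=x$.

**Lemma 4**

*(a) Each of these three maps $T$ sends $O$ into $O$ and is strictly increasing with respect to $<_o$.*

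*(b) If $x,y\in O$ and $x\le_o z<_o x+_o y$, then $z=x+_o a$ for exactly one $a<_o y$.*

The proof is a short induction, given in the Appendix. We use part (a) without further mention.

## 3 Main Results

Throughout this section, $w$ is an arbitrary notation for $\omega$. We begin with the range in which learning power does not change.

**Theorem 5 ([ACJS04, Theorem 19])** *If $\underline0<_o u\le_o u'<_o u\times_o w$, then $\mathbf{Lim}_{u'}\mathbf{Mex}=\mathbf{Lim}_u\mathbf{Mex}$.*

PROOF. Let $g$ be a parsimony factor of order $u'$, witnessed by $h$ and $\mathbf F$. It suffices to dominate $g$ by a parsimony factor of order $u$.

Put $u_j=u\times_o\underline j$, so that $u_{j+1}=u_j+_o u$. By Fact 1(b), $u'$ lies below some $u_k$. Hence there is a least $j$ such that $\mathbf F(y,\infty)<_o u_{j+1}$ for infinitely many $y$. By minimality, there is an $m$ with $u_j\le_o\mathbf F(y,\infty)$ for all $y\ge m$.

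By dovetailing, compute numbers $m\le y_0<y_1<\cdots$ and times $t_x$ with $\mathbf F(y_x,t_x)<_o u_{j+1}$. By Lemma 4(b),
$$\mathbf F(y_x,t_x+t)=u_j+_o\mathbf F'(x,t)$$
for a unique $\mathbf F'(x,t)<_o u$, which can be found by search. The map $a\mapsto u_j+_o a$ is an order embedding of the notations below $u$. So the guess $h(y_x,t_x+t)$ and the counter $\mathbf F'(x,t)$ show that $x\mapsto g(y_x)$ is $\lim_u$-computable. This function is non-decreasing, and it dominates $g$ because $y_x\ge x$. $\square$

For $u,v\in O$, write $u\ll v$ if there is a computable sequence $b_0,b_1,\ldots$ in $O$ such that
$$b_i+_o u<_o b_{i+1}<_o v\qquad\text{for all } i.$$
Informally, infinitely many copies of $u$ fit effectively below $v$. Such a sequence is increasing, since $b_i\le_o b_i+_o u$.

**Lemma 6** *If $u\ll v$, then some parsimony factor $G$ of order $v$ is dominated by no $\lim_u$-computable function.*

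PROOF. *Settling times.* Let $A_t$ be the finite part of $\{a\mid a\le_o u\}$ enumerated by time $t$. Let $c_i(y,t)$ be the $<_o$-least element of
$$\{u^+\}\cup\{a\in A_t\mid\varphi_{i,t}(\langle y,a\rangle)\text{ is defined}\}.$$
This is computable and non-increasing in $t$, so it reaches a final value $c_i(y,\infty)$. For $t\in N\cup\{\infty\}$, put
$$J_i(y,t)=\min\{s>y\mid c_i(y,s)\le_o c_i(y,t)\}.$$
Then $J_i(y,t)$ is computable for finite $t$, and it depends on $t$ only through $c_i(y,t)$. Moreover,
$$c_i(y,t+1)<_o c_i(y,t)\ \Rightarrow\ J_i(y,t+1)>t. \tag{1}$$

We claim that every $\lim_u$-computable $g$ satisfies
$$(\exists i)(\forall y)\,[\,J_i(y,\infty)>g(y)\,]. \tag{2}$$
Take witnesses $h$ and $\mathbf F$ for $g$. Let program $i$, on input $\langle y,a\rangle$, search for the first $t$ with $\mathbf F(y,t)=a$ and output $h(y,t)$. For given $y$, the $<_o$-least $a$ on which it halts is $\mathbf F(y,\infty)$, and its output there is $g(y)$. By our convention on $\varphi_{i,s}$, the value $c_i(y,s)$ cannot be final until $s>g(y)$. This proves (2).

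*Definition of $G$.* For $t\in N\cup\{\infty\}$, define *markers* $y_0^t<y_1^t<\cdots$ by
$$y_0^t=0,\qquad y_{i+1}^t=J_i(y_i^t,t).$$
By induction on $i$, we have $y_i^t=y_i^\infty$ for all large $t$. Let $G(x)$ be the least marker $y_i^\infty$ greater than $x$. Then $G$ is non-decreasing and $G(y_i^\infty)=J_i(y_i^\infty,\infty)$. By (2), no $\lim_u$-computable function dominates $G$.

*A countdown for $G$.* Let $b_0,b_1,\ldots$ witness $u\ll v$. On input $x$, we start the approximation at time $x$. At each time $t\ge x$, find the $k$ with $y_k^t\le x<y_{k+1}^t$, and use
$$\text{the guess }\ y_{k+1}^t\qquad\text{and the counter }\ b_k+_o c_k(y_k^t,t).$$
The guesses converge to $G(x)$. The counter is at most $(b_k+_o u)^+\le_o b_{k+1}<_o v$. It remains to compare times $t$ and $t+1$.

*Case 1:* $c_j(y_j^t,t+1)=c_j(y_j^t,t)$ for all $j\le k$. By induction, markers $0,\ldots,k+1$ do not move. So neither the guess nor the counter changes.

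*Case 2:* Otherwise. Let $j\le k$ be least such that $a=c_j(y_j^t,t+1)$ is below $c_j(y_j^t,t)$. In particular, $a\le_o u$. Markers $0,\ldots,j$ do not move, so (1) gives
$$y_j^{t+1}=y_j^t\le x\le t<y_{j+1}^{t+1}.$$
The new counter is therefore $b_j+_o a$. If $j=k$, it is below the old one by the choice of $a$. If $j<k$, it is below the old one because
$$b_j+_o a\ \le_o\ b_j+_o u\ <_o\ b_{j+1}\ \le_o\ b_k.$$

Hence $G$ is $\lim_v$-computable. $\square$

We now turn a growth rate into a learning problem.

**Definition 7** *For $G:N\to N$, let $\mathcal S_G=\{f\in\mathcal R\mid \|f\|\le G(\mathrm{MinProg}(f))\}$.*

**Lemma 8** *If $G$ is a parsimony factor of order $v$, then $\mathcal S_G\in\mathbf{Lim}_v\mathbf{Mex}$.*

PROOF. Let $\theta(i,k)$ be the string obtained by computing $\varphi_i(0),\varphi_i(1),\ldots$ in order and stopping as soon as $k$ nonzero values have appeared. Thus $\theta$ is partial computable, and $\theta(i,0)$ is empty. By the s-m-n theorem, there is a total computable $q$ with $\varphi_{q(i,k)}=\theta(i,k)0^\infty$ whenever $\theta(i,k)$ is defined.

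On input $f[n]$, the machine $\mathbf M$ deletes all trailing zeros to get a string $\tau$. It outputs $q(i,\|\tau\|)$ for the least $i\le n$ such that $\theta(i,\|\tau\|)$ returns $\tau$ within $n$ steps. If there is no such $i$, it outputs $0$.

Let $f\in\mathcal S_G$ and $m=\mathrm{MinProg}(f)$. For large $n$, the string $\tau$ is fixed, $f=\tau0^\infty$, and $\theta(m,\|f\|)=\tau$. So $\mathbf M$ converges to $q(i,\|f\|)$, where $i\le m$ is least with $\theta(i,\|f\|)=\tau$. This is a program for $f$. It is at most $g(m)$, where
$$g(x)=\max\{q(i,k)\mid i\le x,\ k\le G(x)\}.$$
The function $g$ is non-decreasing, and it is $\lim_v$-computable by (C1). $\square$

**Lemma 9** *If $G$ is non-decreasing and $\mathcal S_G\in\mathbf{Lim}_u\mathbf{Mex}$, then some $\lim_u$-computable function dominates $G$.*

PROOF. Suppose $\mathcal S_G\subseteq g\text{-}\mathbf{Mex}(\mathbf M)$, where $g$ is a parsimony factor of order $u$ with guesses $h$. Put $H(e)=\max_t h(e,t)$.

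Given $e$ and $n$, build strings $\sigma_0\subset\sigma_1\subset\cdots$, where $\sigma_0$ has the single entry $n$. At stage $s$, search for the least $t>s$ such that $p=\mathbf M(\sigma_s0^t)$ is a number and one of the following holds.

1. $p>h(e,t)$. In this case let $\sigma_{s+1}=\sigma_s0^t$.
2. $p\le h(e,t)$ and $\varphi_{p,t}$ extends $\sigma_s0$. In this case let $\sigma_{s+1}=\sigma_s1$.

The union $\psi_{e,n}$ of the strings built is partial computable, uniformly in $e$ and $n$. Let $f_{e,n}=\psi_{e,n}$ if every stage ends, and let $f_{e,n}=\sigma_s0^\infty$ if stage $s$ runs forever.

A program used in alternative 2 is at most $H(e)$. It disagrees with all later strings, so it is never used there again. Hence alternative 2 occurs at most $H(e)+1$ times, and
$$\|f_{e,n}\|\le H(e)+2. \tag{3}$$
In particular, $f_{e,n}\in\mathcal R$.

We claim that *if $\psi_{e,n}$ has a program $\le e$, then $f=f_{e,n}$ is not in $g\text{-}\mathbf{Mex}(\mathbf M)$.*

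*Case 1:* Some stage $s$ runs forever. If $\mathbf M$ converged on $f=\sigma_s0^\infty$ to a program for $f$, then every large $t$ would satisfy one of the two alternatives, and the stage would end. So $\mathbf M$ does not converge to a program for $f$.

*Case 2:* Every stage ends. Then $f=\psi_{e,n}$, so $\mathrm{MinProg}(f)\le e$. At every large stage $s$, alternative 1 is used, and $h(e,t)=g(e)$ because $t>s$. Thus $\mathbf M(\sigma_{s+1})>g(e)\ge g(\mathrm{MinProg}(f))$ for all large $s$. So $\mathbf M$ does not converge to a program within the required bound. The claim follows.

By the s-m-n theorem, take a computable $r$ with $\varphi_{r(c,x,n)}(z)=\varphi_c(\langle x,n,z\rangle)$. Kleene's recursion theorem gives a $c$ such that
$$\varphi_c(\langle x,n,z\rangle)=\psi_{d(x),n}(z),\qquad\text{where } d(x)=\max_{n'\le x}r(c,x,n').$$
Thus $d$ is computable, and $\psi_{d(x),n}$ has a program $\le d(x)$ whenever $n\le x$.

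Fix $x$. The $x+1$ functions $f_{d(x),n}$ with $n\le x$ take distinct values at $0$. So one of them, say $f$, has $\mathrm{MinProg}(f)\ge x$. By the claim, $f\notin\mathcal S_G$. Together with (3), this gives
$$G(x)\le G(\mathrm{MinProg}(f))<\|f\|\le H(d(x))+2.$$
The last expression is a $\lim_u$-computable function of $x$, by (C2) and (C1). $\square$

**Theorem 10** *If $u\le_o v$ and $u\ll v$, then $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$.*

PROOF. Inclusion holds because $u\le_o v$. Take $G$ from Lemma 6. Then $\mathcal S_G$ belongs to $\mathbf{Lim}_v\mathbf{Mex}$ by Lemma 8, but not to $\mathbf{Lim}_u\mathbf{Mex}$ by Lemma 9. $\square$

It remains to choose the sequences $b_i$.

**Theorem 11 (General Hierarchy Theorem [ACJS04])** *For all $u\in O$, $\ \mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{\{(u+_o\underline2)^w\}_o}\mathbf{Mex}$.*

PROOF. Put $z=u+_o\underline2=u^{++}$ and $b_i=\{z^{\underline{i+1}}\}_o$. Then $\underline2\le_o z$ by Fact 1(b), and $u<_o z\le_o b_i<_o\{z^w\}_o$. Also,
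$$b_i+_o u\ <_o\ b_i+_o b_i\ =\ b_i\times_o\underline2\ \le_o\ b_i\times_o z\ =\ b_{i+1}.$$
Apply Theorem 10. $\square$

The next theorem shows that Theorem 5 is optimal at every nonzero notation.

**Theorem 12** *For all $u>_o\underline0$, $\ \mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_{u\times_o w}\mathbf{Mex}$.*

PROOF. We have $u=u\times_o\underline1<_o u\times_o w$. With $b_i=u\times_o\underline{2i}$,
$$b_i+_o u\ =\ u\times_o\underline{2i+1}\ <_o\ b_{i+1}\ <_o\ u\times_o w.$$
Apply Theorem 10. $\square$

**Theorem 13 (Strong Hierarchy Theorem [ACJS04])** *Let $u,v\in O$.*

*(a) If $\{w^v\}_o\le_o u<_o\{w^v\}_o\times_o w$, then $\mathbf{Lim}_u\mathbf{Mex}=\mathbf{Lim}_{\{w^v\}_o}\mathbf{Mex}$.*

*(b) $\mathbf{Lim}_{\{w^v\}_o}\mathbf{Mex}\subset\mathbf{Lim}_{\{w^v\}_o\times_o w}\mathbf{Mex}$.*

*(c) If $v$ is a limit notation and $u<_o v$, then $\mathbf{Lim}_{\{w^u\}_o}\mathbf{Mex}\subset\mathbf{Lim}_{\{w^v\}_o}\mathbf{Mex}$.*

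PROOF. Since $\{w^v\}_o\ge_o\underline1$, parts (a) and (b) are instances of Theorems 5 and 12. In (c) we have $u^+\le_o v$, so $\{w^u\}_o\times_o w=\{w^{u^+}\}_o\le_o\{w^v\}_o$. Now apply (b) with $u$ in place of $v$. $\square$

## 4 A Further Result

After Corollary 56 of [ACJS04], it is left open whether $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$ can hold with $|u|_o>|v|_o$. The lemmas above show that it can.

For this application only, we quote a result of Case and Suraj, stated as [ACJS04, Theorem 53]: *every total function that is the pointwise limit of a computable function is $\lim_v$-computable for some notation $v$ for $\omega^2$.*

**Theorem 14** *For every $u\in O$ there is a notation $v$ for $\omega^2$ such that $\mathbf{Lim}_u\mathbf{Mex}\subset\mathbf{Lim}_v\mathbf{Mex}$.*

PROOF. Define the $J_i$ from $u$ as in the proof of Lemma 6, and put $D(x)=\max\{J_i(y,\infty)\mid i,y\le x\}$. This function is non-decreasing and computable in the limit. So it is a parsimony factor of order $v$ for some notation $v$ for $\omega^2$.

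By (2), every $\lim_u$-computable $g$ satisfies $g(x)<D(x)$ for all large $x$. Hence $D$ plus a suitable constant dominates $g$, which gives the inclusion. No such $g$ dominates $D$, so Lemmas 8 and 9 show that $\mathcal S_D$ separates the two criteria. $\square$

Taking $u$ to be a notation for $\omega^3$ answers the question.

## A Appendix

PROOF OF LEMMA 4. (a) We treat sum, product and power in that order. For each, we show by induction on $y$ that $T(y)\in O$, and that $T(a)<_o T(y)$ for all $a<_o y$. The case $y=\underline0$ is immediate.

At a successor $y^+$, it suffices by Fact 1(b) to show $T(y)<_o T(y^+)$.

- For the sum, $T(y^+)=T(y)^+$.
- For the product, $T(y)=T(y)+_o\underline0<_o T(y)+_o x=T(y^+)$, by the result for sums.
- For the power, $T(y)\ge_o T(\underline0)=\underline1$ by induction. So $T(y)=T(y)\times_o\underline1<_o T(y)\times_o x=T(y^+)$, by the result for products.

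At a limit $y$, the sequence $T(y_{(n)})$ is increasing by induction. So $T(y)$ belongs to $O$ and lies above every $T(y_{(n)})$. Any $a<_o y$ is below some $y_{(n)}$, and then $T(a)<_o T(y_{(n)})<_o T(y)$.

(b) Uniqueness follows from (a), since the notations below $y$ are linearly ordered. For existence, use induction on $y$ and Fact 1(b). The case $y=\underline0$ is vacuous. If $y=b^+$, then either $z=x+_o b$, or $z<_o x+_o b$ and the induction hypothesis applies. If $y$ is a limit, then $z<_o x+_o y_{(n)}$ for some $n$, and again the induction hypothesis applies. $\square$
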